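\RequirePackage{amsmath}
\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Entropy is Worst-case Optimal among Separable Regularisers for the Sinkhorn--Knopp Algorithm, even with Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Entropy is Worst-case Optimal for the Sinkhorn--Knopp Algorithm}
\institute{}
\maketitle

\begin{abstract}
The entropic Sinkhorn--Knopp algorithm solves an $n\times n$ Optimal Transport problem with costs in $[0,1]$ to accuracy $\varepsilon$ in $\mathcal{O}(\varepsilon^{-2}\log n)$ iterations. This paper shows that no other separable regulariser and no annealing schedule improves the worst case by more than a constant factor. For small $\varepsilon$ and $n$ of order $\varepsilon^{-4}$ or larger, we construct a single instance that requires $\Omega(\varepsilon^{-2}\log n)$ iterations from zero multipliers, even if the regulariser is changed at every iteration with full knowledge of the instance. The marginals are uniform, and the cost is a squared Euclidean distance in high dimension. The bound holds for all methods with permutation-symmetric updates that are non-expansive in the maximum norm. It does not cover momentum or greedy single-row updates. We also determine the complexity of every power regulariser of strength $\varepsilon/2$. The Euclidean one takes $\Theta(n^2/\varepsilon^2)$ iterations, which corrects the bound $\mathcal{O}(n^{3/2}/\varepsilon^2)$ stated by Pasechnyuk, Persiianov, Dvurechensky and Gasnikov.
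\end{abstract}

\section{Introduction}

The discrete Optimal Transport (OT) problem is
\begin{equation}\label{eq:original}
\OPT=\min\{\langle C,X\rangle \;:\; X\one=a,\ X^\top\one=b,\ X\ge 0\},
\end{equation}
where $a,b\in\mathbb{R}^n$ are probability vectors with positive entries and $C\in[0,1]^{n\times n}$. A feasible plan of cost at most $\OPT+\varepsilon$ is called $\varepsilon$-optimal. The usual way to find one is to pass to the regularised problem
\begin{equation}\label{eq:primal}
\textstyle\min\{\langle C,X\rangle+\sum_{i,j}\psi(x_{ij}) \;:\; X\one=a,\ X^\top\one=b,\ X\ge 0\},
\end{equation}
maximise its dual alternately over the row and the column multipliers, and round the result. For $\psi(x)=\gamma x\ln x$ this is the Sinkhorn--Knopp algorithm \cite{cuturi}. With $\gamma=\varepsilon/(4\ln n)$, it needs $\mathcal{O}(\varepsilon^{-2}\log n)$ iterations \cite{dgk}.

The method leaves two choices open: the function $\psi$, and the way its strength changes during the run. Pasechnyuk, Persiianov, Dvurechensky and Gasnikov \cite{ppdg} studied the Euclidean regulariser $\psi(x)=\gamma x^2/2$, whose plans are sparse. They found it slower than entropy, both in their upper bounds and in experiments. The second choice, known as annealing or $\varepsilon$-scaling, is widely used in practice \cite{schmitzer}. We ask how many iterations a given regulariser really costs, and whether any combination of the two choices can beat entropy.

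\textbf{Contribution}. Our main result, Theorem~\ref{thm:main}, answers the second question in the negative. For small $\varepsilon$ and every $N\ge\varepsilon^{-4}$, it gives one explicit instance of size $n\in[N/2,N]$ on which every sequence of regularisers needs $\Omega(\varepsilon^{-2}\log n)$ iterations when started from zero multipliers. Hence both factors in the bound of \cite{dgk} are necessary, with or without annealing. The proof uses only that the updates are symmetric and non-expansive (Definition~\ref{def:type}). It therefore also covers damping, anchoring and dual gradient ascent with a small enough step. The cost can be a squared Euclidean distance in $\mathbb{R}^{2n}$ (Theorem~\ref{thm:euclid}).

For the first question, Theorem~\ref{thm:fixed} bounds the complexity of a fixed sparse regulariser of strength at most $\varepsilon/2$ from both sides, in terms of the growth of $\psi'$. The two bounds match for the regularisers in the last four rows of Table~\ref{table:rates}. In particular, Theorem~2 of \cite{ppdg} is too optimistic by a factor $\sqrt n$.

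\begin{table}[ht!]
\caption{Worst-case number of iterations until the rounded plan is $\varepsilon$-optimal, for small $\varepsilon$. The first two rows refer to the sizes $n$ of Theorem~\ref{thm:main}. In the other rows $\psi'(1)-\psi'(0)=\varepsilon/2$, and constants may depend on $q$.}
\label{table:rates}
\centering
{\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c|}
Regulariser & Earlier & This paper\\ \hline
any, with any schedule & --- & $\Omega(\varepsilon^{-2}\log n)$, Thm~\ref{thm:main}\\
entropy & $\mathcal{O}(\varepsilon^{-2}\log n)$, \cite{dgk} & $\Theta(\varepsilon^{-2}\log n)$, Thm~\ref{thm:main}\\
Euclidean & $\mathcal{O}(n^{3/2}\varepsilon^{-2})$ stated in \cite{ppdg} & $\Theta(n^{2}\varepsilon^{-2})$, Cor.~\ref{cor:table}\\
$x^{1+q}$, $0<q<1$ & --- & $\Theta(n^{2q}\varepsilon^{-2})$, Cor.~\ref{cor:table}\\
$x^{1+q}$, $q>1$ & --- & $\Theta(n^{2q}\varepsilon^{-1-q})$, Cor.~\ref{cor:table}\\
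shifted entropy & --- & $\Theta(\varepsilon^{-2}\log n)$, Cor.~\ref{cor:table}\\ \hline
\end{tabular}}
\end{table}

Section~\ref{sec:back} reviews earlier work and the ideas that we borrow. Section~\ref{sec:theory} contains the proofs. Subsections~\ref{sec:type}--\ref{sec:euclid} establish the general lower bound, and Subsection~\ref{sec:fixed} treats a fixed regulariser. Section~\ref{sec:compare} compares particular regularisers, and Section~\ref{sec:discussion} discusses the scope of the results.

\section{Background}\label{sec:back}

Altschuler, Weed and Rigollet \cite{awr} proved that $\mathcal{O}(\varepsilon^{-3}\log n)$ entropic iterations suffice, and introduced the rounding procedure used below. Dvurechensky, Gasnikov and Kroshnin \cite{dgk} improved this to $\mathcal{O}(\varepsilon^{-2}\log n)$, after a small correction of the marginals that leaves uniform ones unchanged. Our upper bound follows their scheme, which compares the progress of one step with the size of the multipliers. Peyr\'e \cite{peyre} develops that scheme for iterative Bregman projections. Faster entropic rates are known under density assumptions \cite{he}, or with constants that depend on the instance \cite{wang}.

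Other regularisers, and alternating methods for them, appear in \cite{blondel,dessein,dimarino,lorenz}. For the Euclidean one, complexity bounds were stated in \cite{ppdg}, and linear convergence under regularity assumptions was proved in \cite{gnr}.

Schmitzer \cite{schmitzer} studied the stability of annealing. Chizat \cite{chizat} analysed concave schedules for the inverse temperature of the entropic algorithm, and identified $k^{-1/2}$ as the best trade-off between the two errors that they produce after $k$ iterations. This is the closest precursor of Theorem~\ref{thm:main} known to us. It does not treat arbitrary schedules or other regularisers, and does not give the factor $\log n$. In the other direction, Chen et al.\ \cite{chen} give a schedule whose iteration count for uniform marginals is polynomial in $n$ and $\log(1/\varepsilon)$. So a condition that $n$ be at least a power of $1/\varepsilon$ cannot be dropped from our theorem.

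That monotone maps which commute with constants are non-expansive is a classical observation \cite{ct}. Making vertices look alike by means of geometrically growing degrees is the idea behind the distributed lower bounds of Kuhn, Moscibroda and Wattenhofer \cite{kmw}. Their vertices have identical neighbourhoods up to a large radius. Ours have only approximately equal neighbourhoods of radius one, and non-expansiveness carries this through the whole run.

\section{Theoretical guarantees for various regularisers}\label{sec:theory}

\subsection{Common reasoning}

Matrix norms are entrywise. We write $\osc v=\max_i v_i-\min_i v_i$ and
\[
E(X)=\|X\one-a\|_1+\|X^\top\one-b\|_1 .
\]
The lower bound on $\OPT$ certified by column multipliers $\mu$ is
\[
\textstyle D(\mu)=\sum_i a_i\min_j(c_{ij}+\mu_j)-\mu^\top b .
\]

A \emph{regulariser} is a continuous strictly convex function $\psi$ on $[0,\infty)$ that is differentiable on $(0,\infty)$ and satisfies $\psi'(x)\to\infty$ as $x\to\infty$. The parameter $\gamma$ is part of $\psi$. We put $\psi'(0)=\lim_{x\downarrow0}\psi'(x)$ and call $\psi$ \emph{sparse} if this limit is finite. The \emph{strength} of a sparse regulariser is $\psi'(1)-\psi'(0)$.

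Let $h_\psi(t)=(\psi')^{-1}(t)$ for $t>\psi'(0)$, and $h_\psi(t)=0$ otherwise. This function is continuous and non-decreasing, has limits $0$ and $\infty$, and is strictly increasing where it is positive. If $H'=h_\psi$, the dual objective of \eqref{eq:primal} is, up to a constant,
\[
\textstyle\varphi(\lambda,\mu)=-\sum_{i,j}H(-c_{ij}-\lambda_i-\mu_j)-\lambda^\top a-\mu^\top b .
\]
It is concave, and its gradient is $(X\one-a,\,X^\top\one-b)$, where
\begin{equation}\label{eq:plan}
x_{ij}=h(-c_{ij}-\lambda_i-\mu_j)
\end{equation}
with $h=h_\psi$. Alternating maximisation, with a regulariser that may change, gives Algorithm~\ref{alg:sinkhorn}. Each equation in it has exactly one root, and each $X^k$ has total mass~$1$.

\begin{algorithm}[ht]
\caption{Sinkhorn--Knopp with regularisers $\psi_1,\psi_2,\dots$}
\label{alg:sinkhorn}
\begin{algorithmic}[1]
\Require $a,b,C$
\State $\lambda^0=\mu^0=0$
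\For{$k=1,2,\dots$}
\If{$k$ is odd}
\State $\mu^k=\mu^{k-1}$; for each $i$, solve $\sum_j h_{\psi_k}(-c_{ij}-\lambda^k_i-\mu^k_j)=a_i$ for $\lambda_i^k$
\Else
\State $\lambda^k=\lambda^{k-1}$; for each $j$, solve $\sum_i h_{\psi_k}(-c_{ij}-\lambda^k_i-\mu^k_j)=b_j$ for $\mu_j^k$
\EndIf
\State $x^k_{ij}=h_{\psi_k}(-c_{ij}-\lambda^k_i-\mu^k_j)$ for all $i,j$
\EndFor
\end{algorithmic}
\end{algorithm}

The \emph{rounding} $\widehat X$ of a matrix $X\ge0$ is defined as in \cite[Algorithm 2]{awr}. Scale down every overfull row to its prescribed sum, and then every overfull column. Call the result $X'$, so that $X'\le X$. Put
\begin{equation}\label{eq:round}
\widehat X=X'+ef^\top/\xi,\qquad e=a-X'\one,\quad f=b-X'^\top\one,\quad \xi=\|e\|_1=\|f\|_1,
\end{equation}
with $\widehat X=X'$ if $\xi=0$. By \cite[Lemma 7]{awr}, for any probability vectors $a$ and $b$, the matrix $\widehat X$ is feasible and
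\begin{equation}\label{eq:awr}
\|\widehat X-X\|_1\le 2E(X).
\end{equation}

\subsection{Sinkhorn-type Methods}\label{sec:type}

In Subsections~\ref{sec:type}--\ref{sec:euclid} the marginals are uniform, $a=b=\one/n$. Write $\lambda_i^{<k}=(\lambda_i^0,\dots,\lambda_i^{k-1})$, and similarly for $\mu$.

\begin{definition}\label{def:type}
A Sinkhorn-type method starts from $\lambda^0=\mu^0=0$ and sets
\[
\lambda_i^k=F_k\bigl(\lambda_i^{<k};\,(c_{ij},\mu_j^{<k})_{j=1}^n\bigr),\qquad
\mu_j^k=G_k\bigl(\mu_j^{<k};\,(c_{ij},\lambda_i^{<k})_{i=1}^n\bigr),
\]
where the real functions $F_k$ and $G_k$ have two properties.
\begin{itemize}
\item Symmetry: permuting the $n$ pairs does not change the value.
\item Non-expansiveness: if every cost changes by at most $t$ and every multiplier by at most $t'$, the value changes by at most $t+t'$.
\end{itemize}
\end{definition}

Our bounds hold for all such sequences of functions at once. The functions may therefore be chosen adaptively, at random, or with knowledge of the solution.

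Algorithm~\ref{alg:sinkhorn} is of Sinkhorn type for any $\psi_1,\psi_2,\dots$. Indeed, if each $c_{ij}+\mu_j$ changes by at most $t+t'$, then so does the root $\lambda_i$, because $h_{\psi_k}$ is monotone. The unregularised update $\lambda_i=-\min_j(c_{ij}+\mu_j)$ is admissible too. So is a gradient step of length $\alpha\le\gamma/n$ on the Euclidean dual: if a row has $d$ positive entries, the derivative in its own multiplier is $1-\alpha d/\gamma\ge0$, and the derivatives in the other multipliers, as well as those in the costs, have absolute sum $\alpha d/\gamma$. Convex combinations of admissible updates and earlier multipliers are again admissible. This covers damping, averaging of multipliers and anchoring.

\begin{lemma}\label{lem:slow}
Every Sinkhorn-type method has the following properties.
\begin{enumerate}
\item[(a)] A pair of row and column permutations that preserves $C$ also preserves $\lambda^k$ and $\mu^k$.
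\item[(b)] Suppose that every row and every column of $C$, suitably reordered, lies within $\delta$ of one vector $\zeta\in\mathbb{R}^n$ in the maximum norm. Then $\osc\mu^k\le2k\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from symmetry by induction on $k$. For (b), define numbers $l^0=m^0=0$ and
\[
l^k=F_k\bigl(l^{<k};(\zeta_j,m^{<k})_{j=1}^n\bigr),\qquad m^k=G_k\bigl(m^{<k};(\zeta_i,l^{<k})_{i=1}^n\bigr).
\]
We claim that $|\lambda^k_i-l^k|\le k\delta$ and $|\mu_j^k-m^k|\le k\delta$ for all $i,j$. Assume this for all earlier steps. After a reordering of the pairs, the arguments that define $\lambda_i^k$ and $l^k$ differ by at most $\delta$ in the costs and by at most $(k-1)\delta$ in the multipliers. So the values differ by at most $k\delta$. The same applies to columns. \qed
\end{proof}

It remains to find a matrix with $\delta=\mathcal{O}(\varepsilon^2/\log n)$ for which accuracy $\varepsilon$ requires multipliers of constant oscillation.

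\subsection{The Hard Instance}\label{sec:hard}

The instance is a ring of $8L$ layers, where $L$ will be of order $1/\varepsilon$. In some stretches of the ring the cheap entries push mass to the next layer, and in others they keep it in place. To balance the marginals, the multipliers must change by order $1/L$ per layer along a whole stretch. The only local evidence of this is that columns between the stretches have $1\pm1/L$ times the usual number of cheap entries. We let the number of cheap entries below a cost $t$ grow like $e^{t/\eta}$, with $\eta$ of order $1/(L\log n)$. The evidence then amounts to a shift of the costs by about $\eta/L$.

Fix integers $L\ge6$ and $M\ge1$, and put
\[
\sigma=\frac1{4L},\qquad \eta=\frac{2\sigma}{\ln(1+M/L)},\qquad w(\rho)=\eta\ln\Bigl(1+\frac{\min\{\rho,M\}}{L}\Bigr)\quad(\rho\ge0).
\]
Thus $w(0)=0$ and $w(\rho)=2\sigma$ for $\rho\ge M$. Let $p$ be the $4L$-periodic function on the integers with
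\[
p(s)=\min\{\max\{s-L,0\},\,L,\,4L-s\},\qquad 0\le s\le4L .
\]
Within a period, $p(s)=0$ for $s=0,\dots,L$ and $p(s)=L$ for $s=2L,\dots,3L$. Consecutive values of $p$ differ by at most $1$.

Rows and columns are both indexed by $\mathbb{Z}_{8L}\times\mathbb{Z}_{2M}\times\mathbb{Z}_{L+1}$, so $n=16L(L+1)M$. The first coordinate is the \emph{layer}. Consider a row $(s,i,d)$ and a column $(s',i',d')$. Let $\rho\in\{0,\dots,M\}$ be the cyclic distance between $i$ and $i'$, and let $r\in\{0,\dots,L\}$ be the residue of $d'-d$. The entry belongs to the \emph{stay block} of layer $s$ if $s'=s$, and to its \emph{move block} if $s'=s+1$. All other entries are \emph{far} and cost $1$. In the two blocks the cost is
\[
\begin{cases}
\sigma+w(\rho) & \text{if } r=0 \quad(\emph{bridge} \text{ entries}),\\
w(\rho) & \text{if } s'=s+1,\ 1\le r\le p(s),\ \text{ or } s'=s,\ r>p(s)\quad(\emph{cheap}\text{ entries}),\\
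2\sigma & \text{otherwise}\quad(\emph{dear}\text{ entries}).
\end{cases}
\]

The matrix $C$ is preserved by translations of the last two coordinates and by the half-turn $s\mapsto s+4L$, applied to rows and columns together. By Lemma~\ref{lem:slow}(a), the multipliers of a Sinkhorn-type method are constant on layers and $4L$-periodic. We denote the values of such vectors on layer $s$ by $\lambda_s$ and $\mu_s$.

\begin{lemma}\label{lem:alike}
The hypothesis of Lemma~\ref{lem:slow}(b) holds with
\[
\delta=\frac{3\eta}{L}=\frac{3}{2L^2\ln(1+M/L)} .
\]
\end{lemma}
\begin{proof}
All rows and columns have the same multiset of far and bridge costs, so only their $4LM$ cheap and dear entries matter. The cheap costs form $L'$ copies of the list $w(\lfloor t/2\rfloor)$, $t=1,\dots,2M$. For a row, $L'=L$. For a column in layer $s$,
\[
L'=L-p(s)+p(s-1)\in\{L-1,L,L+1\}.
\]
Dear entries cost $2\sigma$, which is the value of $w$ on $[M,\infty)$. Hence the $j$-th smallest of the $4LM$ costs is $w(\lfloor\lceil j/L'\rceil/2\rfloor)$. Here the argument of $w$ is within $1/2$ of $j/(2L')$.

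The function $w$ is $(\eta/L)$-Lipschitz, and $|w(t\rho)-w(\rho)|\le\eta|\ln t|$ for $t>0$. So the $j$-th smallest costs in a row and in a column differ by at most
\[
\frac{\eta}{2L}+\eta\Bigl|\ln\frac{L'}{L}\Bigr|+\frac{\eta}{2L}\le\frac\eta L+\frac{\eta}{L-1}\le\frac{3\eta}L .
\]
We can take any row as $\zeta$. \qed
\end{proof}

Call a stay or move block \emph{closed} if it has no cheap entries. These are the stay blocks with $p(s)=L$ and the move blocks with $p(s)=0$. Define multipliers, constant on layers, by $\min_s\mu_s^*=0$ and
\[
\mu^*_{s+1}-\mu^*_s=\begin{cases}\sigma,&p(s)=L,\\-\sigma,&p(s)=0,\\0&\text{otherwise},\end{cases}
\qquad \lambda_s^*=-\max\{\mu_s^*,\mu_{s+1}^*\}.
\]
The increments sum to zero over a period. Both $\mu^*_s$ and $-\lambda^*_s$ lie in $[0,(L+1)\sigma]\subset[0,1/2]$. Let $\bar C$ be the matrix of reduced costs $\bar c_{ij}=c_{ij}+\lambda_i^*+\mu_j^*$.

\begin{lemma}\label{lem:opt}
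The matrix $\bar C$ is non-negative. It is at least $1/2$ on far entries and equals $\sigma$ on the dear entries of closed blocks. Moreover,
\[
\OPT=-a^\top\lambda^*-b^\top\mu^*>\frac1{16L},
\]
and $D(\mu)\le\osc\mu/(4L)$ for every $\mu$ that is constant on layers.
\end{lemma}
\begin{proof}
The bound on far entries follows from the range of the multipliers. On closed blocks $\bar c_{ij}=c_{ij}-\sigma\ge0$, and on the other stay and move blocks $\bar c_{ij}=c_{ij}$.

Every stay block contains a perfect matching of zero reduced cost. To obtain it, take $\rho=0$, with $r=0$ if $p(s)=L$ and $r=L$ otherwise. By complementary slackness $(\lambda^*,\mu^*)$ is optimal. The layers with $p(s)=L$ form two runs of length $L+1$, so
\[
\OPT=\frac1{8L}\sum_s(-\lambda_s^*-\mu_s^*)=\frac{2(L+1)\sigma}{8L}>\frac1{16L}.
\]

A row of layer $s$ has an entry of cost zero in its move block if $p(s)=L$, and in its stay block otherwise. Telescoping over the two runs gives
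\[
D(\mu)\le\frac1{8L}\sum_{s:\,p(s)=L}(\mu_{s+1}-\mu_s)\le\frac{\osc\mu}{4L}.
\]
This completes the proof. \qed
\end{proof}

The next lemma shows that no choice of $h$ in \eqref{eq:plan} can make up for multipliers that are too flat.

\begin{lemma}\label{lem:primal}
Let $\lambda,\mu$ be constant on layers, let $h:\mathbb{R}\to[0,\infty)$ be non-decreasing, and let $X$ be given by \eqref{eq:plan}. Put $\tau=1/(400L)$. If $E(X)\le\tau$ and $\langle C,X\rangle\le\OPT+\tau$, then $\osc\mu>1/4$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:opt},
\begin{equation}\label{eq:reduced}
\langle\bar C,X\rangle=\langle C,X\rangle-\OPT+(X\one-a)^\top\lambda^*+(X^\top\one-b)^\top\mu^*\le\tfrac32\tau .
\end{equation}
Hence the far entries carry mass at most $3\tau$.

By translation invariance, all row and column sums of $nX$ within the stay block of layer $s$ have one value $u_s$. Define $v_s$ in the same way for the move block. Each layer has prescribed mass $1/(8L)$, so
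\begin{equation}\label{eq:flux}
\sum_s\bigl(|u_s+v_s-1|+|u_s+v_{s-1}-1|\bigr)\le8L(\tau+2\cdot3\tau)<\frac16 .
\end{equation}
The left side is the total variation of the cyclic sequence $\dots,v_{s-1},1-u_s,v_s,\dots$. So all terms of this sequence are within $1/6$ of $v_0$. If $v_0\le1/2$, then $u_s\ge1/3$ for all $s$. Otherwise $v_s\ge1/3$ for all $s$.

Suppose first that all $u_s\ge1/3$, and consider the layers $s=2L,\dots,3L$. Their stay blocks are closed. Put $\alpha_s=-\lambda_s-\mu_s$. Separating bridge and dear entries, we get $u_s=y(\alpha_s-\sigma)+z(\alpha_s)$ with the non-decreasing functions
\[
y(\alpha)=n\sum_{t=1}^{2M}h\bigl(\alpha-w(\lfloor t/2\rfloor)\bigr),\qquad z(\alpha)=2LMn\,h(\alpha-2\sigma).
\]
Let $\alpha$ be the smallest of these $\alpha_s$. The dear entries of the stay block of layer $s$ have total mass $z(\alpha_s)/(8L)$ and reduced cost $\sigma$. By \eqref{eq:reduced},
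\[
\frac32\tau\ge\frac{(L+1)\sigma}{8L}\,z(\alpha)\ge\frac{z(\alpha)}{32L},
\]
so $z(\alpha)<1/6$. In the layer where the minimum is attained, $u_s\ge1/3$ now gives $y(\alpha-\sigma)>1/6$. By monotonicity, $y(\alpha_s-\sigma)>1/6$ in all $L+1$ layers.

Assume that $\mu_{s+1}-\mu_s\le\sigma$ in one of them. Its move block contains $L$ copies of the list of cheap costs, so
\[
v_s\ge L\,y(-\lambda_s-\mu_{s+1})\ge L\,y(\alpha_s-\sigma)>1 .
\]
Then $u_s+v_s>4/3$, contrary to \eqref{eq:flux}. Hence all $L+1$ increments exceed $\sigma$, and $\mu_{3L+1}-\mu_{2L}>1/4$.

If all $v_s\ge1/3$, use the layers $s=0,\dots,L$, whose move blocks are closed. With $\alpha_s=-\lambda_s-\mu_{s+1}$ we have $v_s=y(\alpha_s-\sigma)+z(\alpha_s)$ and $u_s\ge L\,y(-\lambda_s-\mu_s)$. The same argument gives $\mu_s-\mu_{s+1}>\sigma$ in each of these layers, so $\mu_0-\mu_{L+1}>1/4$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
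There are absolute constants $c_0,\varepsilon_0>0$ with the following property. For all $0<\varepsilon\le\varepsilon_0$ and $N\ge\varepsilon^{-4}$ there are $n\in[N/2,N]$ and $C\in[0,1]^{n\times n}$ such that, for uniform marginals, every Sinkhorn-type method and every
\[
k\le c_0\,\frac{\ln n}{\varepsilon^2},
\]
the following statements hold.
\begin{enumerate}
\item[(i)] $D(\mu^k)<\OPT-\varepsilon$.
\item[(ii)] For every non-decreasing $h:\mathbb{R}\to[0,\infty)$, the matrix $X$ with entries $x_{ij}=h(-c_{ij}-\lambda_i^k-\mu_j^k)$ has $E(X)>\varepsilon$ or $\langle C,X\rangle>\OPT+\varepsilon$.
\item[(iii)] If this $X$ has total mass $1$, its rounding $\widehat X$ is not $\varepsilon$-optimal.
\end{enumerate}
In particular, (i)--(iii) apply to the iterates of Algorithm~\ref{alg:sinkhorn} with any sequence of regularisers.
\end{theorem}
\begin{proof}
Let $\varepsilon_0=10^{-5}$, $L=\lfloor1/(6400\varepsilon)\rfloor\ge15$ and $M=\lfloor N/(16L(L+1))\rfloor\ge1$. Then $N/2\le n\le N$ and
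\[
M/L\ge N/(64L^3)\ge N\varepsilon^3\ge N^{1/4}.
\]
For a suitable $c_0$, every $k$ in the statement therefore satisfies $k\le L^2\ln(1+M/L)/24$. Lemmas~\ref{lem:slow} and~\ref{lem:alike} give $\osc\mu^k\le1/8$.

By Lemma~\ref{lem:opt}, $\OPT-D(\mu^k)>1/(32L)>\varepsilon$, which is (i). Since $16\varepsilon\le\tau$, Lemma~\ref{lem:primal} gives (ii), even with $16\varepsilon$ in place of $\varepsilon$.

For (iii), use the notation of \eqref{eq:round}. The half-turn preserves $X$, and hence also $f$. So any two consecutive layers carry at most half of the mass of $f$. It follows that at least half of the mass of $ef^\top/\xi$ lies on far entries, and
\[
\langle C,\widehat X\rangle-\OPT=\langle\bar C,\widehat X\rangle\ge\xi/4 .
\]
Suppose that $\widehat X$ is $\varepsilon$-optimal. Then $\xi\le4\varepsilon$. As $X$ has mass $1$, we have $\|X-X'\|_1=\xi$. Therefore
\[
E(X)\le2\|X-\widehat X\|_1\le4\xi\le16\varepsilon,\qquad
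\langle C,X\rangle\le\langle C,X'\rangle+\xi\le\OPT+5\varepsilon .
\]
This contradicts the stronger form of (ii). \qed
\end{proof}

\subsection{Squared Euclidean Cost}\label{sec:euclid}

For a matrix $A$, let $\Gamma(A)$ be the least value of $\max_i\|P_i\|_2\max_j\|Q_j\|_2$ over all representations $A_{ij}=\langle P_i,Q_j\rangle$. This is the usual factorisation norm. It is submultiplicative under Kronecker products, and for a block-diagonal matrix it is the maximum over the blocks. It equals $1$ for all-ones and permutation matrices. For a positive semidefinite matrix it is the largest diagonal entry. Below, $J$ is an all-ones matrix.

\begin{lemma}\label{lem:factor}
The matrix of Subsection~\ref{sec:hard} satisfies $\Gamma(J-C)\le4$.
\end{lemma}
\begin{proof}
Let $T$ be the $2M\times2M$ matrix with entries $2\sigma-w(\rho)$. We use P\'olya's argument to show that $T$ is positive semidefinite. The sequence $2\sigma-w(\rho)$ is convex and vanishes for $\rho\ge M$. It is thus a non-negative combination of the sequences $\max\{t-\rho,0\}$, $t=1,\dots,M$. Each of these is the inner product of the indicators of two arcs of length $t$ in $\mathbb{Z}_{2M}$ whose starting points are at distance $\rho$. Hence $T$ is positive semidefinite and $\Gamma(T)=2\sigma$.

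Each stay or move block of $J-C$ equals
\[
(1-2\sigma)\,J\otimes J-\sigma\,J\otimes I+T\otimes Z,
\]
where $Z$ marks the bridge and cheap residues $r$. The matrix $Z$ is a sum of at most $L+1$ permutation matrices. So the block has norm at most $1-\sigma+2\sigma(L+1)\le2$. The stay blocks form a block-diagonal matrix, and so do the move blocks after a shift of the columns. The far entries of $J-C$ vanish. \qed
\end{proof}

\begin{theorem}\label{thm:euclid}
With smaller constants $c_0$ and $\varepsilon_0$, the cost matrix in Theorem~\ref{thm:main} can be taken to consist of squared Euclidean distances between points on a sphere of diameter $1$ in $\mathbb{R}^{2n}$.
\end{theorem}
\begin{proof}
Take the matrix $C$ constructed for accuracy $11\varepsilon$. By Lemma~\ref{lem:factor}, $(1-c_{ij})/4=\langle P_i,Q_j\rangle$ with vectors of norm at most $1$. One extra coordinate for the $P_i$ and another for the $Q_j$ make them unit vectors. They span at most $2n$ dimensions, and
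\[
\tilde c_{ij}:=\|P_i/2-Q_j/2\|_2^2=(3+c_{ij})/8 .
\]
If a Sinkhorn-type method produces $(\lambda^k,\mu^k)$ on $\tilde C$, then a rescaled Sinkhorn-type method produces $(8\lambda^k,8\mu^k)$ on $C$. The two pairs give the same family of matrices \eqref{eq:plan}. Passing from $C$ to $\tilde C$ divides the gaps in (i) and (iii) by $8$. For (ii), if $X$ meets both tolerances $\varepsilon$ for $\tilde C$, then $\langle C,X\rangle=8\langle\tilde C,X\rangle-3\|X\|_1$ exceeds the optimum for $C$ by at most $11\varepsilon$. So all three statements carry over. \qed
\end{proof}

\subsection{A Fixed Regulariser}\label{sec:fixed}

We return to arbitrary positive marginals and let $\psi_k=\psi$ for all $k$. The speed of Algorithm~\ref{alg:sinkhorn} depends on how far a multiplier must move to change an entry noticeably. For $0<\theta\le1$, define
\[
\omega(\theta)=\inf\bigl\{\psi'(x')-\psi'(x)\;:\;0\le x<x'\le1,\ \ x'+n^{-2}\ge e^{\theta}(x+n^{-2})\bigr\}.
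\]
Let $\bar\omega(\theta)\ge\omega(\theta)$ be the same infimum restricted to $0<x<x'\le1/8$. The function $\omega$ is positive and non-decreasing. Inserting an intermediate point between $x$ and $x'$ shows that $\omega(2\theta)\ge2\omega(\theta)$. Write $E_k=E(X^k)\le2$ and $\varphi_k=\varphi(\lambda^k,\mu^k)$.

\begin{lemma}\label{lem:radius}
Let $\nu=\min_{i,j}\{a_i,b_j\}/n$ and $R=1+\psi'(1)-\psi'(\nu)$. Then $\varphi_{k'}-\varphi_k\le RE_k$ for all $k'\ge k\ge1$.
\end{lemma}
\begin{proof}
After a row step, row $i$ has an entry $x_{ij}\ge\nu$, and $x_{i'j}\le1$ for any row $i'$. Thus
\[
-c_{ij}-\lambda_i-\mu_j\ge\psi'(\nu),\qquad -c_{i'j}-\lambda_{i'}-\mu_j\le\psi'(1),
\]
so $\lambda_i-\lambda_{i'}\le R$. Columns are treated alike. Hence all $\lambda^k$ and $\mu^k$ have oscillation at most $R$. By concavity,
\[
\varphi_{k'}-\varphi_k\le(X^k\one-a)^\top(\lambda^{k'}-\lambda^k)+((X^k)^\top\one-b)^\top(\mu^{k'}-\mu^k).
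\]
Both residuals sum to zero, and both differences have oscillation at most $2R$. The right side is therefore at most $RE_k$. \qed
\end{proof}

\begin{lemma}\label{lem:progress}
For $k\ge1$ we have $E_{k+1}\le E_k$. If $E_k>0$, then
\[
\varphi_{k+1}-\varphi_k\ge\tfrac12E_k\,\omega(E_k/8).
\]
\end{lemma}
\begin{proof}
By symmetry, let step $k+1$ update the rows, so that $X^k$ has exact column sums. All entries of a row move in the same direction. Hence $E_{k+1}\le\|X^{k+1}-X^k\|_1=E_k$.

Move each $\lambda_i$ at unit speed from $\lambda_i^k$ to $\lambda_i^{k+1}$ and stop it there. Let $X(t)$ be the matrix \eqref{eq:plan} at time $t$. Its entries lie between those of $X^k$ and $X^{k+1}$, and so in $[0,1]$. The formula for the gradient gives
\[
\varphi_{k+1}-\varphi_k=\int_0^\infty\|X(t)\one-a\|_1\,dt .
\]
Let $\theta=E_k/8$ and $t<\omega(\theta)$. Suppose that an entry has different values at times $0$ and $t$, and call them $x<x'$. The corresponding arguments of $h_\psi$ differ by at most $t$. The larger one equals $\psi'(x')$ and the smaller is at most $\psi'(x)$, so $\psi'(x')-\psi'(x)\le t$. By the definition of $\omega$,
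\[
x'-x\le(e^\theta-1)(x+n^{-2})\le2\theta(x^k_{ij}+n^{-2}).
\]
Summing over the entries, $\|X(t)-X^k\|_1\le4\theta=E_k/2$. So the integrand is at least $E_k/2$ for all $t<\omega(\theta)$. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
For every regulariser and every $0<\varepsilon\le2$, Algorithm~\ref{alg:sinkhorn} has $E_k\le\varepsilon$ for all $k>8R/\omega(\varepsilon/8)$.
\end{theorem}
\begin{proof}
For $l\ge0$, the indices $k\ge1$ with $2^l\varepsilon<E_k\le2^{l+1}\varepsilon$ are consecutive. By Lemma~\ref{lem:progress}, the step after each of them increases $\varphi$ by at least $2^{l-1}\varepsilon\cdot2^l\omega(\varepsilon/8)$. By Lemma~\ref{lem:radius}, these increases total at most $2^{l+1}\varepsilon R$. So there are at most $2^{2-l}R/\omega(\varepsilon/8)$ such indices. Sum over $l$ and use that $E_k$ is non-increasing. \qed
\end{proof}

Let $K_\psi(n,\varepsilon)$ be the supremum, over all instances of \eqref{eq:original} of size $n$, of the first $k\ge1$ for which $\widehat X^k$ is $\varepsilon$-optimal.

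\begin{theorem}\label{thm:fixed}
Let $n\ge6$ and $0<\varepsilon\le1/256$, and let $\psi$ be a sparse regulariser of strength at most $\varepsilon/2$. Then
\[
\frac1{4\,\bar\omega(256\varepsilon)}\le K_\psi(n,\varepsilon)\le1+\frac9{\omega(\varepsilon/64)} .
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} Here $R\le9/8$, so Theorem~\ref{thm:upper} gives $E_k\le\varepsilon/8$ for $k>9/\omega(\varepsilon/64)$. Round an optimal plan to the marginals of $X^k$ and call the result $Y$. By \eqref{eq:awr}, $\langle C,Y\rangle\le\OPT+2E_k$. The number $c_{ij}+\lambda_i^k+\mu_j^k$ is at least $-\psi'(1)$ everywhere, and at most $-\psi'(0)$ on the support of $X^k$. Since $X^k$ and $Y$ have the same marginals,
\[
\langle C,X^k-Y\rangle=\sum_{i,j}(c_{ij}+\lambda_i^k+\mu_j^k)(x^k_{ij}-y_{ij})\le\psi'(1)-\psi'(0)\le\frac\varepsilon2 .
\]
A second use of \eqref{eq:awr} gives $\langle C,\widehat X^k\rangle\le\OPT+\varepsilon/2+4E_k\le\OPT+\varepsilon$.

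\emph{Lower bound.} Let $\theta=256\varepsilon$. Take any pair $x<x'$ allowed in the definition of $\bar\omega(\theta)$, and put $\beta=\psi'(x')-\psi'(x)$. Let $P$ be the largest integer with $4P\le n-1$ and $P^2x'\le1/8$. Then $P\ge1$, and either $P\ge n/8$ or $P^2x'>1/32$. In both cases $P^2(x'+n^{-2})\ge1/64$, so
\[
\Delta:=P^2(x'-x)\ge(1-e^{-\theta})/64>2\varepsilon .
\]

Split the rows, and likewise the columns, into four groups of size $P$ and a fifth group of size $n-4P$. In groups $1$ and $3$, rows have mass $Px'$ and columns have mass $Px$. In groups $2$ and $4$ these masses are exchanged. The fifth group shares the remaining mass, which is at least $1/2$, equally. The cost is $0$ on the five diagonal blocks, $1/2$ on the blocks $(1,2)$ and $(3,4)$, and $1$ elsewhere. Sending mass $\Delta$ through each block of cost $1/2$ shows that $\OPT\le\Delta$.

We claim that for $1\le k\le1/(4\beta)$ the iterates are as follows.
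\begin{itemize}
\item $X^k$ is block-diagonal, with a constant value $x_g$ on block $g$. For odd $k$, $x_1=x_3=x'$ and $x_2=x_4=x$. For even $k$ these values are exchanged. The value $x_5$ is always the one that fits the marginals of group $5$.
\item $\mu^k$ equals $\lfloor k/2\rfloor\beta$ on groups $1$ and $3$, the opposite on groups $2$ and $4$, and $0$ on group $5$. On group $g$, $\lambda^k_g=-\mu^k_g-\psi'(x_g)$.
\end{itemize}
Indeed, these formulas leave $\mu$ unchanged at odd steps and $\lambda$ unchanged at even steps. On an off-diagonal block $(g,g')$ the argument of $h_\psi$ is at most
\[
-\tfrac12+\psi'(x_g)+\mu^k_g-\mu^k_{g'}\le-\tfrac12+\psi'(1)+k\beta\le\psi'(0),
\]
so the entries there vanish. The equations of step $k$ are then satisfied, and the claim follows from the uniqueness of their roots.

For these $k$ we have $E_k=4\Delta$. In the rounding, scaling reduces blocks $1$--$4$ to the value $x$. The rank-one term then puts mass $\Delta/2$ on each of the blocks $(1,2)$, $(1,4)$, $(3,2)$ and $(3,4)$. So $\langle C,\widehat X^k\rangle=3\Delta/2>\OPT+\varepsilon$. Hence $K_\psi(n,\varepsilon)>1/(4\beta)$, and it remains to take the infimum of $\beta$. \qed
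\end{proof}

\section{Comparison of regularisers}\label{sec:compare}

Let $n\ge6$, $0<\theta\le1$ and $\gamma=\varepsilon/2$. We evaluate $\omega$ and $\bar\omega$ in three cases, each of strength $\gamma$.

First, let $\psi'(x)=\gamma x^q$ with $q\ge1$. Every allowed pair satisfies $x'^q-x^q\ge(x'-x)^q\ge((e^\theta-1)/n^2)^q$, and this value is approached as $x\to0$. So
\[
\omega(\theta)=\bar\omega(\theta)=\gamma\bigl((e^\theta-1)/n^2\bigr)^q .
\]

Second, let $\psi'(x)=\gamma x^q$ with $0<q<1$. By concavity,
\[
x'^q-x^q\ge qx'^{\,q-1}(x'-x)\ge q(1-e^{-\theta})(x'+n^{-2})^q .
\]
The pair $x=n^{-2}$, $x'=(2e^\theta-1)n^{-2}\le1/8$ has $x'^q-x^q\le2q(e^\theta-1)n^{-2q}$. So
\[
\tfrac12\gamma q\theta\,n^{-2q}\le\omega(\theta)\le\bar\omega(\theta)\le4\gamma q\theta\,n^{-2q}.
\]

Third, let $\psi'(x)=\gamma\ln(1+n^2x)/\ln(1+n^2)$. This is a shifted entropy, of the kind used in online algorithms \cite{bcn}. Directly from the definition,
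\[
\omega(\theta)=\bar\omega(\theta)=\gamma\theta/\ln(1+n^2).
\]
Substituting these values into Theorem~\ref{thm:fixed} gives the remaining rows of Table~\ref{table:rates}.

\begin{corollary}\label{cor:table}
Let $n\ge6$ and $0<\varepsilon\le1/256$. For $\psi'(x)=\varepsilon x^q/2$, the complexity $K_\psi(n,\varepsilon)$ is $\Theta(n^{2q}\varepsilon^{-2})$ if $0<q\le1$, and $\Theta(n^{2q}\varepsilon^{-1-q})$ if $q\ge1$, with constants depending only on $q$. For the shifted entropy it is $\Theta(\varepsilon^{-2}\log n)$. For the Euclidean regulariser with $\gamma=\varepsilon/2$,
\[
\frac{n^2}{1024\,\varepsilon^2}\le K_\psi(n,\varepsilon)\le1+\frac{1152\,n^2}{\varepsilon^2}.
\]
\end{corollary}

The last case is Algorithm~2 of \cite{ppdg}, with the same parameter, starting point and rounding. During the iterations described in the proof of Theorem~\ref{thm:fixed}, its stopping rule is not met, and stopping early does not give an $\varepsilon$-optimal plan. So the bound $\mathcal{O}(n^{3/2}/\varepsilon^2)$ in Theorem~2 of \cite{ppdg} does not hold. The proof there measures the residual in the $\ell_2$-norm, while the stopping rule and the rounding use the $\ell_1$-norm. The conversion accounts for the missing factor $\sqrt n$. The corrected bound supports the observation in \cite{ppdg} that the Euclidean algorithm is much slower than the entropic one.

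Exact zeros are not the cause of this slowdown. The shifted entropy also gives $x_{ij}=0$ whenever $c_{ij}+\lambda_i+\mu_j\ge0$, and it needs no correction of the marginals. Yet it attains the lower bound of Theorem~\ref{thm:main}.

\section{Discussion}\label{sec:discussion}

In the range of Theorem~\ref{thm:main}, the best worst-case iteration count of a Sinkhorn-type method is $\Theta(\varepsilon^{-2}\log n)$, and entropy with a fixed parameter attains it. A faster method must leave this class. The proof says by how much: if step $k$ is symmetric but may expand perturbations by a factor $\Lambda_k\ge1$, the induction of Lemma~\ref{lem:slow} gives $\osc\mu^k\le2k\delta\Lambda_1\cdots\Lambda_k$. So a symmetric method that violates one of (i)--(iii) at step $k$ has $\Lambda_1\cdots\Lambda_k=\Omega(\log n/(k\varepsilon^2))$. Methods with extrapolation are not subject to the theorem, and they do reach $\widetilde{\mathcal{O}}(1/\varepsilon)$ iterations \cite{jst}.

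The lower bound does not cover greedy updates of single rows, regularisers that vary from entry to entry, or warm starts that depend on the instance. Parts (ii) and (iii) concern plans of the form \eqref{eq:plan}, and not averages of such plans. The constants have not been optimised. We leave open whether the bound holds for squared Euclidean costs in a fixed dimension, and whether some schedule for $\gamma$ removes the polynomial dependence on $n$ from the Euclidean algorithm.

\end{document}
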